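\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,mathtools,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Threshold and critical exponent with Mattis interactions]{Universal threshold and critical exponent for a class of spin glasses with Mattis interactions}
\author{Claude}
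\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the ferromagnetic transition in three families of mean-field spin glasses with Gaussian pair couplings, a self-overlap correction, and a quadratic Mattis interaction of strength $\lambda$ with a bounded i.i.d.\ pattern. They include mismatched posteriors in rank-one matrix estimation. The spins may have any dimension. Their law is compactly supported, is rotation-invariant, and satisfies a concavity condition of GHS type, which holds for spheres, balls and truncated $\phi^4$ laws. At every positive temperature below the glass transition, the magnetization appears at $\lambda=1$ and is of order $(\lambda-1)^{3/4}$, its rate function has a singularity of order $|m|^{10/3}$, and the zero-field Parisi formula has an optimizer with a positive density near the origin. For isotropic couplings we obtain exact asymptotics, and for spins on a sphere these extend to zero temperature. In particular, maximum likelihood in Gaussian $\mathbb Z_2$ and $U(1)$ synchronization has exactly the spectral threshold, with exponent $3/4$ in place of the spectral exponent $1/2$. The case of Ising spins at positive temperature is due to Lopatto and Pei.
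\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection{Preamble}

Chen and Issa \cite{CI} proved a large deviation principle for the magnetization of convex vector spin glasses with a Mattis interaction. Their rate function is the Legendre transform of a Parisi formula. It does not show directly when the system is magnetized, or, in statistical terms, when an estimator that uses the wrong prior or the wrong noise level finds the signal. We answer this question for a class of spin laws in every dimension. Throughout the glass phase, the location and the exponent of the transition do not depend on the temperature, the spin law, or the law of the signal.

Here is the zero-temperature example that motivates the paper. Let $\mathbb G$ be $\{-1,1\}$ or the unit circle $U(1)$, and let $x_1,\dots,x_N$ be independent and uniform on $\mathbb G$. One observes
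\begin{equation}\label{e.sync}
 Y=\frac\lambda N xx^*+W,
\end{equation}
where $W$ is a GOE matrix in the first case and a GUE matrix in the second, with $\E|W_{12}|^2=1/N$. A maximum likelihood estimator $\hat x$ is a maximizer of $z^*Yz$ over $z\in\mathbb G^N$.

\begin{theorem}\label{t.basic}
For each of the two groups, there are a constant $A\in(0,\infty)$ and a continuous function $m_\infty$ such that, for every $\lambda>0$, almost surely
\[
 \lim_{N\to\infty}\frac{|x^*\hat x|}{N}=m_\infty(\lambda).
\]
We have $m_\infty(\lambda)>0$ if and only if $\lambda>1$, and $m_\infty(\lambda)\sim((\lambda-1)/A)^{3/4}$ as $\lambda\downarrow1$.
\end{theorem}

The threshold $1$ for maximum likelihood was predicted by non-rigorous methods by Javanmard, Montanari and Ricci-Tersenghi \cite{JMR}. For $\lambda>1$, the top eigenvector of $Y$ has limiting correlation $(1-\lambda^{-2})^{1/2}$ with $x$ \cite{BGN}. The two estimators therefore have the same threshold, but the ratio of their correlations tends to zero as $\lambda\downarrow 1$, in favor of the eigenvector.

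In physical terms, a threshold that does not depend on the temperature is a vertical boundary between the spin glass and ferromagnetic phases. It was predicted by Toulouse \cite{Tou} for Ising spins and by Gabay and Toulouse \cite{GT} for vector spins. The fractional powers in the response to a small field go back to Parisi and Toulouse \cite{PT}. Variational formulas for such models were proved in \cite{WKChen,CCM,GKKZ,CI}, and the free energy of vector spin glasses is now known without convexity \cite{BCHIM}.

To our knowledge, the only product spin law for which the low-temperature transition has been identified is the Ising law. Lopatto proved that the Parisi measure of the Sherrington--Kirkpatrick model is supported on an interval, without a field \cite{Lop} and with one \cite{LopField}. H.-B.~Chen \cite{ChenZero} treated zero temperature and zero field. Dey and Kang \cite{DK} located the boundary at high temperature and reduced the low-temperature case to properties of the response to a field. Pei then proved the vertical boundary \cite{Pei} and the small-field laws \cite[Theorem~3]{Pei2} at positive temperature. We claim no novelty for Ising spins with a $\pm1$ pattern at positive temperature.

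The main difficulty is to exclude a gap at the bottom of the support of the Parisi measure. As in \cite{Lop,Pei}, we compare the optimality conditions at the ends of a gap with the shape of a function $\Gamma$ attached to the Parisi equation. The shape property we use, convexity of $\Gamma(t)/t$, is the one in \cite{Pei}, where it is proved for Ising spins with computer assistance. The new ingredients are the following.
\begin{itemize}
\item An identity, \eqref{e.identity}, gives this convexity by hand in every dimension. It needs only that the solution be convex in $x$ and concave in $|x|^2$.
\item A compactness and uniqueness argument carries the small-field expansion to zero temperature.
\item For XY and Heisenberg couplings, a field breaks the rotational symmetry and the order parameter is matrix-valued. We restore the symmetry with additional fields, and bound their effect by planting spikes that are too weak to be detected.
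\end{itemize}

\subsection{Setting}\label{ss.setting}

We write $a\cdot b$ for the entrywise scalar product of vectors, matrices or tensors, and $|a|$ for the associated norm. Monotonicity is meant in the weak sense unless stated otherwise.

Fix $D\ge1$. Let $P_1$ be a compactly supported probability measure on $\R^D$, invariant under the orthogonal group, with $\int|\tau|^2\,\d P_1=D$. We assume that, for every $c\ge0$,
\begin{equation}\label{e.GHS}
 s\mapsto\log\int\exp\left(\sqrt s\,\tau_1-c|\tau|^2\right)\d P_1(\tau)\quad\text{is concave on }\R_+.
\end{equation}
For $D=1$ this is implied by the Griffiths--Hurst--Sherman (GHS) property of \cite{EMN}. Examples are given in Lemma~\ref{l.examples}.

A configuration is a matrix $\sigma\in\R^{D\times N}$ with columns $\sigma_1,\dots,\sigma_N$. The field $H_N$ is centered Gaussian with $\E H_N(\sigma)H_N(\sigma')=N\xi(\sigma\sigma'^\intercal/N)$, where $\xi$ is one of the convex functions
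\begin{align}
 \xi(a)&=\tfrac1{2D}(\tr a)^2,\tag{R}\label{e.R}\\
 \xi(a)&=\tfrac14(\tr a)^2+\tfrac14(a_{12}-a_{21})^2\qquad(D=2),\tag{C}\label{e.C}\\
 \xi(a)&=\tfrac12|a|^2.\tag{S}\label{e.S}
\end{align}
We call the couplings \emph{isotropic} in cases \eqref{e.R} and \eqref{e.C}, and \emph{scalar} in case \eqref{e.S}.

Fix $d\ge1$. The pattern $(\chi_i)_{i\ge1}$ is an i.i.d.\ sequence of bounded $D\times d$ matrices, independent of $H_N$, such that
\begin{equation}\label{e.pattern}
 \chi_1^\intercal\chi_1=\omega^2\,\Id\quad\text{for a random variable $\omega\ge0$ with }\E\omega^2=D.
\end{equation}
When $d=1$, this is only a normalization. The magnetization is
\[
 m_N=\frac1{DN}\sum_{i=1}^N\chi_i^\intercal\sigma_i\in\R^d.
\]
For $\beta>0$ and $\lambda\ge0$, let $\langle\cdot\rangle_{N,\lambda}$ be the probability measure proportional to
\begin{equation}\label{e.Gibbs}
 \exp\left(\beta H_N(\sigma)-\frac{\beta^2N}2\xi\Big(\frac{\sigma\sigma^\intercal}N\Big)+\frac{\beta\lambda DN}2|m_N|^2\right)\d P_1^{\otimes N}(\sigma).
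\end{equation}
The middle term is the self-overlap correction used in \cite{CI}. It is present in a Bayesian posterior. It is constant if the couplings are isotropic and $P_1$ is uniform on a sphere.

\subsection{Main results}

By \cite[Proposition~2.1]{CI}, the convex function
\[
 \Lambda(h)=\lim_{N\to\infty}\frac1{\beta DN}\E\log\big\langle e^{\beta DN\,h\cdot m_N}\big\rangle_{N,0},\qquad h\in\R^d,
\]
is well defined. Let $\Lambda^*$ be its Legendre transform. By \cite[Theorem~1.4]{CI}, almost surely $m_N$ satisfies a large deviation principle under $\langle\cdot\rangle_{N,\lambda}$, with speed $N$ and rate function
\begin{equation}\label{e.rate}
 I_\lambda(m)=\beta D\Big(\Lambda^*(m)-\frac\lambda2|m|^2+\sup_{m'}\Big\{\frac\lambda2|m'|^2-\Lambda^*(m')\Big\}\Big).
\end{equation}
In particular, $m_N$ concentrates exponentially fast near the zeros of $I_\lambda$. All our results are under the assumptions of Section~\ref{ss.setting}.

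\begin{theorem}[Isotropic couplings]\label{t.iso}
Assume \eqref{e.GHS} and \eqref{e.pattern}, and let $\xi$ be given by \eqref{e.R} or \eqref{e.C}.
\begin{enumerate}
\item For every $\beta\in(0,\infty)$ and $\lambda>0$, the zero set of $I_\lambda$ is a sphere $\{|m|=m_\beta(\lambda)\}$. The function $m_\beta$ is continuous, and it is positive if and only if $\lambda>\max(1,1/\beta)$.
\item For every $\beta\in(1,\infty)$ there is $A_\beta\in(0,\infty)$, depending only on $\beta$ and $P_1$, such that
\begin{align}
 I_0(m)&=\beta D\Big(\frac{|m|^2}2+\frac{3A_\beta}{10}|m|^{10/3}+o(|m|^{10/3})\Big)&&\text{as }m\to0,\label{e.I0}\\
 m_\beta(\lambda)&\sim\big((\lambda-1)/A_\beta\big)^{3/4}&&\text{as }\lambda\downarrow1.\label{e.exponent}
\end{align}
\item Suppose that $P_1$ is uniform on a sphere. Then $A_\beta$ tends to some $A_\infty\in(0,\infty)$ as $\beta\to\infty$. For every $\lambda>0$, almost surely, $|m_N|$ converges to a constant $m_\infty(\lambda)$ along any sequence of maximizers of $H_N+\frac12\lambda DN|m_N|^2$ over $(\supp P_1)^N$. The function $m_\infty$ is continuous, is positive if and only if $\lambda>1$, and satisfies \eqref{e.exponent} with $\beta=\infty$.
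\end{enumerate}
\end{theorem}

\begin{theorem}[Scalar couplings]\label{t.scalar}
Assume \eqref{e.GHS} and \eqref{e.pattern}, let $\xi$ be given by \eqref{e.S}, and let $\beta\in(1,\infty)$. For $0<\lambda\le1$ the origin is the only zero of $I_\lambda$, and for $\lambda>1$ it is not a zero. There are $c,C\in(0,\infty)$ such that, for $1<\lambda\le2$, every zero $m$ of $I_\lambda$ satisfies
\[
 c(\lambda-1)^{3/4}\le|m|\le C(\lambda-1)^{3/4},
\]
and such that $c|m|^{10/3}\le I_0(m)-\frac12\beta D|m|^2\le C|m|^{10/3}$ for all small $m$.
\end{theorem}

These exponents come from continuous replica symmetry breaking near zero overlap. The Parisi functional $\sP$ in the next statement is defined in \eqref{e.P}.

\begin{theorem}[The Parisi measure near the origin]\label{t.parisi}
Assume \eqref{e.GHS} and let $\beta\in(1,\infty)$. The functional $\sP(\cdot,0)$ has a unique minimizer $\mu$. For some $\eps>0$, the restriction of $\mu$ to $[0,\eps)$ has a continuous positive density $\rho$, and
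\[
 A_\beta=\tfrac14\big(18\beta\rho(0)\big)^{1/3}.
\]
In each of the cases \eqref{e.R}, \eqref{e.C} and \eqref{e.S}, the quantile function of $\mu$ times $\Id$ is an optimizer in the Parisi formula \eqref{e.parisi} with $q=0$ and $\eta=0$.
\end{theorem}

Some assumption on $P_1$ is needed in Theorem~\ref{t.iso}(1). For a sufficiently sparse prior on $\R$, the well-specified posterior, which has $\beta=\lambda$, is magnetized for some $\lambda<1$ \cite{LM}. We do not describe $\mu$ away from the origin. In case \eqref{e.S} with $D\ge2$, the self-overlap correction is not constant, and we do not treat the model without it.

\subsection{Concrete models covered by the general setting}\label{ss.concrete}

Case \eqref{e.R} is realized by $H_N(\sigma)=\frac12\sigma\cdot W\sigma$, where $\sigma$ is viewed in $\R^{DN}$ and $W$ is a GOE matrix of size $DN$ with off-diagonal variance $1/(DN)$. Take $D=d=1$ and $Y=\lambda\chi\chi^\intercal/N+W$. Then \eqref{e.Gibbs} is proportional to
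\[
 \exp\Big(-\frac N4\Big|Y-\frac\beta N\sigma^\intercal\sigma\Big|^2\Big)\d P_1^{\otimes N}(\sigma).
\]
This is the posterior of a statistician who assumes the prior $P_1$ and the signal strength $\beta$. The law of the true signal is any bounded law with second moment $1$.

Case \eqref{e.C} is realized by $H_N=z^*Wz$, where $W$ is the GUE matrix of \eqref{e.sync} and $\sigma_i=\sqrt2z_i\in\mathbb C=\R^2$. Take $d=2$ and let $\chi_i$ be multiplication by $\sqrt2x_i$. Then $m_N=x^*z/N$ and $z^*Yz=H_N+\lambda N|m_N|^2$. Together with the previous paragraph, this shows that Theorem~\ref{t.basic} is a special case of Theorem~\ref{t.iso}(3).

Case \eqref{e.S} is realized by $H_N=\frac12\sum_{i,j}W_{ij}\,\sigma_i\cdot\sigma_j$, where $W$ is the GOE matrix of \eqref{e.sync}. With $\chi_i=\sqrt D\,\Id$ and spins on a sphere, we get the XY ($D=2$) and Heisenberg ($D=3$) spin glasses with ferromagnetic bias $\lambda$ and the self-overlap correction. With $\chi_i=\sqrt D\,x_i\Id$ for real $x_i$, we get the posterior of a statistician who believes that a rank-one signal has rank $D$.

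\begin{lemma}\label{l.examples}
Condition \eqref{e.GHS} holds if $P_1$ is uniform on a sphere, or has a compactly supported density $g(|\tau|^2)$ with $g$ log-concave on $\R_+$.
\end{lemma}

\begin{proof}
By rotation invariance, the integral in \eqref{e.GHS} equals $\sum_k\alpha_k(s/4)^k/k!$, where
\[
 \alpha_k=\frac1{(D/2)_k}\int|\tau|^{2k}e^{-c|\tau|^2}\d P_1
\]
and $(\cdot)_k$ is the rising factorial. Its logarithmic derivative is the mean of $\alpha_{k+1}/(4\alpha_k)$ under the law on $k$ proportional to the terms of the series. This law increases stochastically with $s$. It thus suffices to show that $\alpha_{k+1}/\alpha_k$ decreases. For the sphere, this ratio is $D/(k+D/2)$.

For a density we use a classical crossing argument. Up to a constant factor, $\alpha_k=\int g_c(v)v^{k+D/2-1}\d v/(D/2)_k$, where $g_c(v)=g(v)e^{-cv}$. Replacing $g_c$ by a decaying exponential makes this sequence geometric. Choose such an exponential $\tilde g$ that reproduces $\alpha_k$ and $\alpha_{k+1}$. The set $\{g_c>\tilde g\}$ is a bounded interval, with endpoints $v_1$ and $v_2$. Hence
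\[
 \int_0^\infty(v-v_1)(v-v_2)(g_c-\tilde g)(v)\,v^{k+D/2-1}\d v\le0,
\]
which says that $\alpha_{k+2}\le\alpha_{k+1}^2/\alpha_k$.
\end{proof}

\subsection{Organization of the paper}

Section~\ref{s.linear} expresses the free energy with a linear Mattis term through a radial Parisi equation and proves the estimates needed at zero temperature. Section~\ref{s.origin} contains the convexity inequality and the small-field expansion. Section~\ref{s.scalar} compares scalar and isotropic couplings. The theorems are deduced in Section~\ref{s.proofs}.

\section{The limit free energy with linear Mattis interaction}\label{s.linear}

\subsection{The Parisi formula}

Let $\cQ$ be the set of bounded increasing c\`adl\`ag paths from $[0,1)$ to the positive semidefinite $D\times D$ matrices, and write $q(1)=q(1-)$. Let $\fR$ be the Ruelle cascade whose overlap $\alpha\wedge\alpha'$ is uniform on $[0,1]$. For $q\in\cQ$, let $w^q$ be the centered Gaussian process with $\E w^q(\alpha)w^q(\alpha')^\intercal=q(\alpha\wedge\alpha')$. Given a bounded random vector $\eta\in\R^D$, take independent copies $\eta_i$ and $w^q_i$ and set
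\begin{align*}
 \Psi_\eta(q)&=\frac1\beta\E\log\iint\exp\Big(\beta(w^q(\alpha)+\eta)\cdot\tau-\frac{\beta^2}2q(1)\cdot\tau\tau^\intercal\Big)\d P_1\,\d\fR,\\
 f_{N,\eta}(q)&=\frac1{\beta N}\E\log\iint\exp\Big(\beta H_N(\sigma)-\frac{\beta^2N}2\xi\Big(\frac{\sigma\sigma^\intercal}N\Big)\\
 &\hspace{20mm}+\beta\sum_{i=1}^N(w_i^q(\alpha)+\eta_i)\cdot\sigma_i-\frac{\beta^2}2q(1)\cdot\sigma\sigma^\intercal\Big)\d P_1^{\otimes N}\d\fR.
\end{align*}
Since $\xi$ is convex and quadratic, \cite[Proposition~2.1]{CI} states, after rescaling the spins and changing the sign, that
\begin{equation}\label{e.parisi}
 f_\eta(q):=\lim_{N\to\infty}f_{N,\eta}(q)=\inf_{p\in\cQ}\Big\{\Psi_\eta\big(q+\nabla\xi(p)\big)+\frac\beta2\int_0^1\xi(p(s))\,\d s\Big\}.
\end{equation}
The function $\Psi_\eta$ is Lipschitz for the $L^1$ norm \cite[Proposition~3.1]{CM}, and hence so is $f_\eta$. By definition, $D\Lambda(h)=f_{\chi_1h}(0)-f_0(0)$.

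Let $\mu$ be a compactly supported probability measure on $\R_+$, and put $\gamma(t)=\beta\mu([0,t])$. Let $\Phi=\Phi_\mu$ solve the Parisi equation
\begin{equation}\label{e.PDE}
 \partial_t\Phi+\tfrac12\Delta\Phi+\tfrac12\gamma(t)|\nabla\Phi|^2=0\qquad\text{on }\R_+\times\R^D,
\end{equation}
with $\Phi(t,\cdot)=\Phi^\circ(t,\cdot)$ for $t\ge\max\supp\mu$, where
\[
 \Phi^\circ(t,x)=\frac1\beta\log\int\exp\Big(\beta x\cdot\tau-\frac{\beta^2t}2|\tau|^2\Big)\d P_1(\tau).
\]
Put $L=\max\{|\tau|^2/D:\tau\in\supp P_1\}$. We use the following standard facts; see \cite{AC1,AC2,JT1} and, for vector spins, \cite{ChenPDE}.
\begin{itemize}
\item The function $\Phi_\mu(t,\cdot)$ is radial and convex, and $|\nabla\Phi_\mu|^2\le DL$. At fixed $\beta$, its spatial derivatives of positive order are bounded uniformly in $(\mu,t,x)$. The function and these derivatives depend continuously on $\mu$ among measures on a fixed compact interval.
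\item If $r$ is the quantile function of $\mu$, then $\Psi_\eta(r\Id)=\E\Phi_\mu(0,\eta)$.
\item Let $B$ be a standard Brownian motion in $\R^D$. For $t<t'$,
\begin{equation}\label{e.control}
 \Phi(t,x)=\sup_v\E\Big[\Phi\Big(t',x+\int_t^{t'}\gamma v\,\d s+B_{t'}-B_t\Big)-\frac12\int_t^{t'}\gamma|v|^2\d s\Big].
\end{equation}
The supremum is over bounded progressively measurable $v$. It is attained by $v_s=\nabla\Phi(s,X_s)$, where $X_t=x$ and
\begin{equation}\label{e.SDE}
 \d X_s=\gamma(s)\nabla\Phi(s,X_s)\,\d s+\d B_s.
\end{equation}
Taking $t'$ large shows that $(\mu,x)\mapsto\Phi_\mu(t,x)$ is jointly convex.
\end{itemize}

With $e_1$ the first basis vector and $h\ge0$, define
\begin{equation}\label{e.P}
 \sP(\mu,h)=\frac1D\E\Phi_\mu(0,h\omega e_1)+\frac\beta4\int t^2\d\mu(t)
\end{equation}
and $F_\beta(h)=\inf_\mu\sP(\mu,h)-\inf_\mu\sP(\mu,0)$. For isotropic couplings and $p\in\cQ$, we have $\nabla\xi(p)=r\Id$ and $\xi(p)=Dr^2/2$, where $r=\tr p/D$. Since $|\chi_1h|=\omega|h|$, formula \eqref{e.parisi} gives
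\begin{equation}\label{e.Lambda=F}
 \Lambda(h)=F_\beta(|h|)\qquad\text{in cases \eqref{e.R} and \eqref{e.C}}.
\end{equation}
In particular, $F_\beta$ is convex.

\subsection{Regular solutions}

The following notion also covers the limits that arise as $\beta\to\infty$.

\begin{definition}
A \emph{regular solution} on $[0,T)$ is a pair $(\gamma,\Phi)$ with these properties.
\begin{enumerate}
\item The function $\gamma:[0,T)\to\R_+$ is increasing and right-continuous, and \eqref{e.PDE} holds after integration in time.
\item All spatial derivatives of $\Phi$ of positive order are bounded on $[0,T']\times\R^D$, for each $T'<T$.
\item Each $\Phi(t,\cdot)$ is radial, convex and non-constant, and is a concave function of $|x|^2$.
\end{enumerate}
\end{definition}

From now on $r=|x|$, and we write
\[
 a=\frac{\partial_r\Phi}r,\qquad k=-\frac{\partial_ra}r,\qquad b=r^2k=a-\partial_r^2\Phi.
\]
These are smooth even functions of $r$. They and their derivatives in $r$ are bounded for $t\le T'$. The two convexity requirements say that $0\le b\le a$.

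\begin{lemma}\label{l.shape}
For every $\mu$, the pair $(\gamma,\Phi_\mu)$ is a regular solution on $[0,\infty)$. For every regular solution, $k>0$, $a>0$ and $\nabla^2\Phi$ is positive definite everywhere.
\end{lemma}

\begin{proof}
Applying $r^{-1}\partial_r$ twice to \eqref{e.PDE} gives
\[
 \partial_tk+\frac12\Big(\partial_r^2k+\frac{D+3}r\partial_rk\Big)+\gamma\,\partial_r\Phi\,\partial_rk+\gamma(4a-b)k=0.
\]
Viewing $k$ as a radial function on $\R^{D+4}$, this is a linear heat equation with bounded drift and bounded potential. By the Feynman--Kac formula, for $t<t'$, each value of $k(t,\cdot)$ is the integral of $k(t',\cdot)$ against a positive measure of full support.

For $\Phi_\mu$, condition \eqref{e.GHS} gives $k(t',\cdot)\ge0$ for large $t'$, so $k\ge0$ everywhere. Moreover $\Phi_\mu(t,x)\ge\Phi^\circ(t',x)$ by \eqref{e.control} and Jensen's inequality, so $\Phi_\mu(t,\cdot)$ is not constant.

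For a regular solution, $k(t',\cdot)$ is not identically zero, since a Lipschitz function of the form $c+c'|x|^2$ is constant. Hence $k>0$. The function $a$ is then nonnegative and strictly decreasing in $r$, so $a>0$. Finally, the drift of $\nabla^2\Phi(s,X_s)$ along \eqref{e.SDE} is $-\gamma(\nabla^2\Phi)^2$. Therefore
\[
 \nabla^2\Phi(t,x)\ge\E\big[\nabla^2\Phi(t',X_{t'})\,\big|\,X_t=x\big].
\]
The right side is positive definite, because $\nabla^2\Phi(t',0)=a(t',0)\Id$ and the law of $X_{t'}$ has full support.
\end{proof}

To a regular solution we attach the constant
\begin{equation}\label{e.K}
 K=\frac1D|\nabla^4\Phi(0,0)|^2=3(D+2)\,k(0,0)^2>0.
\end{equation}
Given $h\ge0$, let $X$ solve \eqref{e.SDE} with $X_0=h\omega e_1$. With all derivatives evaluated at $(t,X_t)$, set
\[
 \Gamma(t)=\frac1D\E|\nabla\Phi|^2,\qquad U(t)=\frac1D\E|\nabla^3\Phi|^2,\qquad V(t)=\frac1D\E\tr\big[(\nabla^2\Phi)^3\big].
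\]
Differentiating \eqref{e.PDE} and using It\^o's formula, we find
\begin{equation}\label{e.Ito}
\begin{aligned}
 \Gamma'&=\frac1D\E|\nabla^2\Phi|^2,&\qquad\Gamma''&=U-2\gamma V,\\
 U'&=\frac1D\E|\nabla^4\Phi|^2+O(\gamma),&V'&=O(1+\gamma).
\end{aligned}
\end{equation}
The implied constants depend only on $D$ and on the bounds for the derivatives of $\Phi$. The functions $\Gamma'$, $U$ and $V$ are locally Lipschitz, and they are $C^1$ on any interval where $\gamma$ is continuous.

We next record the usual optimality conditions; compare \cite{AC1,JT2}.

\begin{lemma}\label{l.opt}
The infimum of $\sP(\cdot,h)$ is attained. A measure $\mu$ is a minimizer if and only if $\Theta(t)=\int_0^t(\Gamma(s)-s)\,\d s$ attains its maximum over $\R_+$ at every point of $\supp\mu$. In that case $\supp\mu\subset[0,L]$, and
\begin{equation}\label{e.opt}
 \Gamma(t)=t\quad\text{and}\quad\Gamma'(t)\le1\qquad\text{for all }t\in\supp\mu.
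\end{equation}
\end{lemma}

\begin{proof}
Let $\tilde\mu$ be another measure, with associated function $\tilde\gamma$. Linearizing \eqref{e.PDE} and using the Feynman--Kac formula shows that the derivative of $\sP(\cdot,h)$ at $\mu$ in the direction $\tilde\mu-\mu$ is
\[
 \frac12\int_0^\infty(\tilde\gamma-\gamma)(t)\,(\Gamma(t)-t)\,\d t=\frac\beta2\int\Theta\,\d(\mu-\tilde\mu).
\]
Since $\sP(\cdot,h)$ is convex, this gives the characterization. For every measure we have $\Gamma\le L$, so $\Theta$ is strictly decreasing on $[L,\infty)$. Thus minimizers are supported in $[0,L]$, and moving mass from $(L,\infty)$ to $L$ never increases $\sP$. Existence follows by compactness. At a maximum point $t>0$, \eqref{e.opt} says that $\Theta'(t)=0$ and $\Theta''(t)\le0$. If $0$ is a maximum point, then $0\le\Gamma(0)=\Theta'(0)\le0$, and the same conclusion holds.
\end{proof}

\subsection{Compactness and uniqueness}

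A sequence $(\beta_j,h_j,\mu_j)$ is called \emph{admissible} if $h_j\ge0$ converges, if $\mu_j$ minimizes $\sP(\cdot,h_j)$ at inverse temperature $\beta_j$, and if one of the following holds:
\begin{itemize}
\item $\beta_j=\beta$ is constant, in which case we set $T=\infty$;
\item $P_1$ is uniform on the sphere and $\beta_j\to\infty$, in which case we set $T=L=1$.
\end{itemize}
Objects attached to the $j$-th term carry the index $j$.

\begin{lemma}\label{l.compact}
Along an admissible sequence, $\gamma_j$ and each spatial derivative of $\Phi_j$ of positive order are bounded uniformly in $j$ for $t\le T'$, for every $T'<T$. Along a subsequence, there is a regular solution $(\gamma,\Phi)$ on $[0,T)$ such that $\gamma_j\to\gamma$ almost everywhere and $\Phi_j-\Phi_j(0,0)\to\Phi$ locally uniformly, together with all spatial derivatives. Then $X_j$, $\Gamma_j$ and $\Gamma_j'$ converge locally uniformly to their counterparts for $(\gamma,\Phi)$. If $\beta_j\to\infty$, we also have
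\begin{equation}\label{e.mass}
 \int_0^1\gamma_j(t)\,\d t\le1.
\end{equation}
The same conclusions hold for the midpoints of two admissible sequences of measures with the same $\beta_j$.
\end{lemma}

\begin{proof}
At fixed $\beta$, this follows from the weak compactness of the measures on $[0,L]$. Suppose that $\beta_j\to\infty$, and drop the index.

Let $q=\min\supp\mu$ and $J(t)=D^{-1}\E\Delta\Phi(t,X_t)$. It\^o's formula gives $J'=-\gamma\Gamma'$. Since $|\tau|^2=D$ on the sphere, $J(1)=\beta(1-\Gamma(1))$. By \eqref{e.opt},
\[
 J(q)=\beta\Big(1-\int\Gamma\,\d\mu\Big)=\beta\Big(1-\int t\,\d\mu\Big)=\int_0^1\gamma.
\]
The Cauchy--Schwarz inequality gives $J(q)^2\le\Gamma'(q)\le1$. This proves \eqref{e.mass}, and hence $\gamma(t)\le1/(1-t)$. We use no other property of $\mu$ below, so the argument applies to midpoints.

For $n\ge2$ and $t<t'<1$, Duhamel's formula gives, in the supremum norm,
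\[
 \|\nabla^n\Phi(t)\|\le\frac{C\|\nabla^{n-1}\Phi(t')\|}{\sqrt{t'-t}}+\frac C{1-t'}\int_t^{t'}\frac{\|\nabla^{n-1}(|\nabla\Phi|^2)(s)\|}{\sqrt{s-t}}\,\d s.
\]
Since $|\nabla\Phi|\le\sqrt D$, the last norm is at most $C\|\nabla^n\Phi(s)\|$ plus products of derivatives of lower order. The singular Gronwall inequality and induction on $n$, with $t'$ decreased slightly at each step, give the uniform bounds. The equation then bounds the time derivatives. The theorems of Helly and Arzel\`a--Ascoli provide the subsequence, and Gronwall's inequality gives the convergence of $X_j$.

It remains to check that the limit is not constant in $x$. By \eqref{e.control} and \eqref{e.mass}, $\Phi_j(t,x)\ge\Phi_j(1,x)$ and $\Phi_j(t,0)\le\Phi_j(1,0)+3D/2$. For $\beta_j\ge1$, we get
\[
 \Phi_j(t,x)-\Phi_j(t,0)\ge\log\int e^{x\cdot\tau}\d P_1(\tau)-\frac{3D}2,
\]
and the right side is unbounded in $x$.
\end{proof}

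The next lemma adapts the strict convexity argument of Auffinger and Chen \cite{AC2}. We stop the control problem before time $T$, so that the argument survives at zero temperature.

\begin{lemma}\label{l.unique}
Let $(\beta_j,h_j,\mu_j)$ and $(\beta_j,0,\tilde\mu_j)$ be admissible, with $h_j\to0$. If they converge to $(\gamma,\Phi)$ and $(\tilde\gamma,\tilde\Phi)$ as in Lemma~\ref{l.compact}, then $\gamma=\tilde\gamma$. In particular, at fixed $\beta$, the functional $\sP(\cdot,0)$ has a unique minimizer, and minimizers of $\sP(\cdot,h)$ converge weakly to it as $h\to0$.
\end{lemma}

\begin{proof}
We use bars for the midpoints $\bar\mu_j=(\mu_j+\tilde\mu_j)/2$, with diffusions started at $0$. We may assume that they converge too. Since $|\sP(\cdot,h)-\sP(\cdot,0)|\le Ch$ uniformly in $\beta$, minimality gives
\[
 \tfrac12\Phi_j(0,0)+\tfrac12\tilde\Phi_j(0,0)-\bar\Phi_j(0,0)\le Ch_j.
\]
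Fix $t<T$. By joint convexity,
\[
 \mathcal E_j(x,z):=\tfrac12\Phi_j(t,x+z)+\tfrac12\tilde\Phi_j(t,x-z)-\bar\Phi_j(t,x)\ge0.
\]
In \eqref{e.control} on $[0,t]$, use the optimal control of $\bar\mu_j$ for all three measures. The running costs cancel, and we obtain
\[
 \E\,\mathcal E_j\Big(\bar X_{j,t},\ \frac12\int_0^t(\gamma_j-\tilde\gamma_j)(s)\,\nabla\bar\Phi_j(s,\bar X_{j,s})\,\d s\Big)\le Ch_j.
\]
The functions $\mathcal E_j$ are uniformly Lipschitz, so they are locally bounded. A subsequence converges to some $\mathcal E\ge0$, which is strictly convex in $z$ by Lemma~\ref{l.shape}. For a continuous path $x$ on $[0,t]$ started at $0$, put
\[
 Z(x)=\frac12\int_0^t(\gamma-\tilde\gamma)(s)\,\nabla\bar\Phi(s,x_s)\,\d s.
\]
In the limit, $\mathcal E(\bar X_t,Z(\bar X))=0$ almost surely. The law of $\bar X$ is equivalent to Wiener measure, so by continuity $\mathcal E(x_t,Z(x))=0$ for every such path. The function $\mathcal E(0,\cdot)$ has at most one zero. Hence $Z(x)=Z(0)=0$ whenever $x_t=0$.

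Take $x=\eps ge_1$ with $g(0)=g(t)=0$, and let $\eps\to0$. This gives
\[
 \int_0^t(\gamma-\tilde\gamma)(s)\,\bar a(s,0)\,g(s)\,\d s=0.
\]
Since $\bar a>0$ and $g$ is arbitrary, $\gamma=\tilde\gamma$ on $[0,t)$.
\end{proof}

\section{The Parisi measure near the origin}\label{s.origin}

\subsection{A convexity inequality in every dimension}

\begin{proposition}\label{p.convex}
Let $(\gamma,\Phi)$ be a regular solution such that $\gamma$ equals a constant $\zeta\ge0$ on $(0,t_*)$, and let $X_0=0$. Then $t\mapsto\Gamma(t)/t$ is strictly convex on $(0,t_*)$.
\end{proposition}

\begin{proof}
Fix $t\in(0,t_*)$. All functions are evaluated at $(t,X_t)$.

\emph{Step 1: an identity.} Put $w=r\partial_rb-b$, so that $r\partial_ra=-b$ and $r\partial_rb=w+b$. Work in an orthonormal basis whose first vector is radial. The Hessian is diagonal, with one entry $a-b$ and $D-1$ entries $a$. The tensor $\nabla^3\Phi$ has one entry $-(w+2b)/r$ and $3(D-1)$ entries $-b/r$, and its other entries vanish. Thus $|\nabla\Phi|^2=r^2a^2$ and
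\begin{align*}
 |\nabla^2\Phi|^2&=Da^2-2ab+b^2,\\
 \tr\big[(\nabla^2\Phi)^3\big]&=Da^3-3a^2b+3ab^2-b^3,\\
 |\nabla^3\Phi|^2&=\big((3D+1)b^2+4bw+w^2\big)/r^2.
\end{align*}
By Girsanov's theorem and \eqref{e.PDE}, the density of $X_t$ is proportional to $\exp(\zeta\Phi(t,x)-|x|^2/(2t))$. For a smooth radial function $\varphi$ that is bounded together with its gradient, integration by parts gives
\begin{equation}\label{e.IBP}
 \E\big[D\varphi+r\partial_r\varphi\big]=\E\big[(t^{-1}-\zeta a)\,r^2\varphi\big].
\end{equation}
We apply this to $a^2$, $a^3$ and $b^2/r^2$:
\begin{align}
 \E[Da^2-2ab]&=\E[r^2a^2/t-\zeta r^2a^3],\label{e.i1}\\
 \E[Da^3-3a^2b]&=\E[r^2a^3/t-\zeta r^2a^4],\label{e.i2}\\
 \E[(Db^2+2bw)/r^2]&=\E[b^2/t-\zeta ab^2].\label{e.i3}
\end{align}
From \eqref{e.Ito}, \eqref{e.i1} and \eqref{e.i2}, we get
\begin{align*}
 D(\Gamma'-\Gamma/t)&=\E[b^2-\zeta r^2a^3],\\
 D\Gamma''&=\E\big[|\nabla^3\Phi|^2-2\zeta r^2a^3/t+2\zeta^2r^2a^4-6\zeta ab^2+2\zeta b^3\big].
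\end{align*}
In $t(\Gamma/t)''=\Gamma''-\frac2t(\Gamma'-\Gamma/t)$, the terms containing $r^2a^3$ cancel. We eliminate $b^2/t$ with \eqref{e.i3} and arrive at
\begin{equation}\label{e.identity}
 Dt\Big(\frac{\Gamma}t\Big)''=\E\Big[\frac{(D+1)b^2+w^2}{r^2}+2\zeta^2r^2a^4-8\zeta ab^2+2\zeta b^3\Big].
\end{equation}

\emph{Step 2: positivity.} The function $\varphi=ab(a-b)$ is nonnegative. For this function, \eqref{e.IBP} gives
\[
 \E\big[wa(a-2b)+(D+1)a^2b-(D+4)ab^2+b^3+\zeta r^2a^2b(a-b)\big]\ge0.
\]
Let $\kappa\ge0$. We subtract $\kappa\zeta$ times this expectation from \eqref{e.identity} and use
\[
 \frac{w^2}{r^2}-\kappa\zeta wa(a-2b)\ge-\frac14\kappa^2\zeta^2r^2a^2(a-2b)^2.
\]
With $y=b/a\in[0,1]$, $u=b/r$ and $v=\zeta ra^2$, the result is
\begin{equation}\label{e.form}
 Dt\Big(\frac\Gamma t\Big)''\ge\E\big[(D+1)u^2-M(y)\,uv+R(y)\,v^2\big],
\end{equation}
where
\begin{align*}
 M(y)&=8y-2y^2+\kappa\big(D+1-(D+4)y+y^2\big),\\
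 R(y)&=2-\tfrac14\kappa^2+\kappa(\kappa-1)\,y(1-y).
\end{align*}
We choose $\kappa$ as follows.
\[
\begin{array}{c|c|c|c|c}
 D&\kappa&M(y)&\max_{[0,1]}M&\min_{[0,1]}4(D+1)R\\\hline
 1&3/2&3+y(1-y)/2&25/8&23/2\\
 2&1&3+2y-y^2&4&21\\
 3&1&4+y-y^2&17/4&28\\
 \ge4&0&8y-2y^2&6&8(D+1)\ge40
\end{array}
\]
In each case $M\ge0$ and $M^2<4(D+1)R$ on $[0,1]$. The quadratic form in \eqref{e.form} is therefore positive definite. By Lemma~\ref{l.shape}, $u=rk>0$ almost surely, so $(\Gamma/t)''>0$.
\end{proof}

\subsection{Absence of gaps near the origin}

\begin{proposition}\label{p.nogap}
Consider an admissible sequence with $h_j\to0$ and $\lim\beta_j\in(1,\infty]$, and let $q_j=\min\supp\mu_j$. Then $q_j\to0$, and there is $\eps>0$ such that $[q_j,\eps]\subset\supp\mu_j$ for all large $j$.
\end{proposition}

\begin{proof}
We prove both claims by contradiction. We may therefore pass to subsequences, and assume convergence to a regular solution $(\gamma,\Phi)$ with $X_0=0$.

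Suppose that $q_j\to q>0$. On $[0,q_j)$ we have $\gamma_j=0$, so $\Gamma_j''\ge0$ and $\Gamma_j'\le\Gamma_j'(q_j)\le1$. Hence $\Gamma_j(t)-t$ decreases from $\Gamma_j(0)$ to $0$ on $[0,q_j]$. Since $\Gamma_j(0)\to0$, the limit satisfies $\Gamma(t)=t$ and $\gamma=0$ on $(0,q)$. This contradicts Proposition~\ref{p.convex}, so $q_j\to0$.

If the second claim fails, then along a subsequence the complement of $\supp\mu_j$ has a connected component $(s_j,t_j)$ with $s_j\in\supp\mu_j$ and $s_j\to0$. Let $\zeta_j$ be the value of $\gamma_j$ on it. There are three cases.

\emph{Case 1: $t_j=\infty$.} At fixed $\beta$, we have $\Phi_j(s_j,\cdot)=\Phi^\circ(s_j,\cdot)$ and $\nabla^2\Phi^\circ(0,0)=\beta\Id$. Thus $\Gamma_j'(s_j)\to\beta^2>1$, contradicting \eqref{e.opt}. If $\beta_j\to\infty$, then $\int_0^1\gamma_j\ge\beta_j(1-s_j)$ contradicts \eqref{e.mass}.

\emph{Case 2: $t_j\to t_*\in(0,L]$.} Then $\gamma$ is constant on $(0,t_*)$. We have $\Gamma(0)=0$ and $\Gamma'(0)=\lim\Gamma_j'(s_j)\le1$. Each $\Gamma_j$ is increasing and satisfies $\Gamma_j(t_j)=t_j$, so $\Gamma\le t_*$ on $(0,t_*)$. The limits of $\Gamma(t)/t$ at both ends of this interval are thus at most $1$. By Proposition~\ref{p.convex}, $\Gamma(t)<t$ on $(0,t_*)$. On the other hand, Lemma~\ref{l.opt} gives $\Theta_j(s_j)=\Theta_j(t_j)$. By bounded convergence, $\int_0^{t_*}(\Gamma(t)-t)\,\d t=0$, a contradiction.

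\emph{Case 3: $t_j\to0$.} By \eqref{e.opt}, the function $\Gamma_j'$ has mean $1$ on $[s_j,t_j]$ and is at most $1$ at the endpoints. It thus attains its maximum at an interior point $u_j$, where $\Gamma_j''(u_j)=0$ and $\Gamma_j'''(u_j)\le0$. Since $\nabla^3\Phi(0,0)=0$, we have $U_j(u_j)\to0$, while $V_j(u_j)\to a(0,0)^3>0$. It follows that $\zeta_j=U_j(u_j)/(2V_j(u_j))\to0$. Now \eqref{e.Ito} and \eqref{e.K} give
\[
 \Gamma_j'''(u_j)=U_j'(u_j)-2\zeta_jV_j'(u_j)\longrightarrow K>0,
\]
a contradiction.
\end{proof}

\subsection{The response to a small field}

Let $\mu$ minimize $\sP(\cdot,h)$, where $h>0$. Up to an additive constant, the smooth function $\sP(\mu,\cdot)$ touches the convex function $F_\beta$ from above at $h$. As in \cite[Lemma~2.2]{CI}, it follows that $F_\beta$ is differentiable at $h$, with
\begin{equation}\label{e.F'}
 F_\beta'(h)=\partial_h\sP(\mu,h)=\frac hD\,\E\big[\omega^2a(0,h\omega)\big].
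\end{equation}

\begin{proposition}\label{p.expand}
In the setting of Proposition~\ref{p.nogap}, suppose that the sequence converges to a regular solution $(\gamma,\Phi)$ with constant $K$. Then $\gamma$ is $C^1$ near $0$, with $\gamma(0)=0$ and $\gamma'(0)=K/2$. If moreover $h_j>0$, then
\[
 q_j\sim\Big(\frac{3h_j^2}K\Big)^{1/3}\qquad\text{and}\qquad\frac{h_j-F_{\beta_j}'(h_j)}{h_j^{7/3}}\longrightarrow\frac{(9K)^{1/3}}4.
\]
\end{proposition}

\begin{proof}
By Proposition~\ref{p.nogap} and \eqref{e.opt}, $\Gamma_j(t)=t$ on $[q_j,\eps]$ for large $j$. Hence $\Gamma_j'(q_j)=1$, and $\Gamma(t)=t$ on $[0,\eps)$. In particular $a(0,0)^2=\Gamma'(0)=1$. By \eqref{e.Ito}, $\gamma=U/(2V)$ almost everywhere on $[0,\eps)$, and then everywhere by right-continuity. So $\gamma$ is continuous there, which makes $U$, $V$ and $\gamma$ of class $C^1$. Since $U(0)=0$, we have $\gamma(0)=0$. Then $U'(0)=K$ and $V(0)=1$ give $\gamma'(0)=K/2$.

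Put $a_j=a_j(0,0)$, which tends to $1$. The functions $\Phi_j(0,\cdot)$ are even with uniformly bounded derivatives, and $\E\omega^2=D$. Therefore
\begin{gather*}
 \Gamma_j(0)=a_j^2h_j^2+O(h_j^4),\qquad\Gamma_j'(0)=a_j^2+O(h_j^2),\\
 U_j(0)=O(h_j^2),\qquad F_{\beta_j}'(h_j)=a_jh_j+O(h_j^3).
\end{gather*}
On $[0,q_j)$ we have $\gamma_j=0$, so \eqref{e.Ito} gives $\Gamma_j''(t)=(K+o(1))t+O(h_j^2)$ uniformly there. The relations $\Gamma_j(q_j)=q_j$ and $\Gamma_j'(q_j)=1$ yield
\begin{align*}
 \Gamma_j(0)&=\int_0^{q_j}t\,\Gamma_j''(t)\,\d t=\frac{K+o(1)}3q_j^3+o(h_j^2),\\
 1-\Gamma_j'(0)&=\int_0^{q_j}\Gamma_j''(t)\,\d t=\frac{K+o(1)}2q_j^2+o(h_j^2).
\end{align*}
The first line gives the asymptotics of $q_j$, and in particular $h_j^2=o(q_j^2)$. The second line then gives $1-a_j\sim Kq_j^2/4\sim(9K)^{1/3}h_j^{4/3}/4$.
\end{proof}

\section{Comparison of scalar and isotropic couplings}\label{s.scalar}

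In this section, $\xi(a)=|a|^2/2$ and $\beta<\infty$ is fixed. Formula \eqref{e.parisi} becomes
\begin{equation}\label{e.parisiS}
 f_\eta(q)=\inf_{p\in\cQ}\Big\{\Psi_\eta(q+p)+\frac\beta4\|p\|_2^2\Big\},
\end{equation}
where $\|\cdot\|_2$ is the norm of $L^2([0,1])$. We first show that a symmetric field allows a symmetric order parameter. Results of this kind appear in \cite{BS,Issa}, and the use of regularity in $q$ to constrain the optimizers is taken from \cite{CIu}.

\begin{lemma}\label{l.isotropy}
If the law of $\eta$ is invariant under the orthogonal group, then for $q=0$ the infimum in \eqref{e.parisiS} can be restricted to paths that are multiples of $\Id$.
\end{lemma}

\begin{proof}
We drop the index $\eta$. For $p\in\cQ$, write $\bar p=(\tr p/D)\Id\in\cQ$. This is the average of $gpg^\intercal$ over the signed permutation matrices $g$. By \eqref{e.parisiS}, $f(gqg^\intercal)=f(q)$ for such $g$.

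Fix an integer $\ell\ge1$. Call a path a step path if it has the form $\sum_{n=0}^{\ell-1}c_n\mathbf 1_{[n/\ell,1)}$. Let $q$ be the step path with all $c_n=\ell^{-2}\Id$. For small $s>0$, let $p$ achieve the infimum defining $f(q)$ up to an error $s^2$. Since $\Psi$ is Lipschitz, $\|p\|_2\le C$. Here $C$ does not depend on $\ell$ or $s$, and $C_\ell$ below does not depend on $s$.

The step path $p_\ell(u)=p(\lfloor\ell u\rfloor/\ell)$ satisfies $p_\ell\le p$, $|p_\ell|\le C\sqrt\ell$, and
\begin{equation}\label{e.step}
 \|p-p_\ell\|_1\le\int_{1-1/\ell}^1\tr p(u)\,\d u\le C\ell^{-1/2}.
\end{equation}
For $s$ small in terms of $\ell$, we have $q-s\bar p_\ell\in\cQ$. Testing \eqref{e.parisiS} with $(1-s)p$ and with $p+s\bar p_\ell$ gives
\begin{equation}\label{e.tests}
\begin{aligned}
 f(q+sp)&\le f(q)-\tfrac12\beta s\|p\|_2^2+Cs^2,\\
 f(q-s\bar p_\ell)&\le f(q)+\tfrac12\beta s\|\bar p\|_2^2+Cs^2.
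\end{aligned}
\end{equation}

For a step path, the process $w_i^q$ can be realized as $\sum_nc_n^{1/2}z_{i,n}$, with Gaussian processes $z_{i,n}$ that do not depend on the $c_n$. Hence $f_N$ is a convex function evaluated at $(c_0^{1/2},\dots,c_{\ell-1}^{1/2},\sum_nc_n)$. By Jensen's inequality, this convex function is locally bounded uniformly in $N$. It is thus locally Lipschitz uniformly in $N$. The matrix square root is smooth near $\ell^{-2}\Id$. Moreover, $q$ is the midpoint of $q-s\bar p_\ell$ and the average over $g$ of $g(q+sp_\ell)g^\intercal$. Applying convexity and letting $N\to\infty$, we get
\[
 2f(q)\le f(q-s\bar p_\ell)+f(q+sp_\ell)+C_\ell s^2.
\]
Combining this with \eqref{e.step}, \eqref{e.tests} and the Lipschitz property of $f$ gives
\[
 \|p-\bar p\|_2^2=\|p\|_2^2-\|\bar p\|_2^2\le C\ell^{-1/2}+C_\ell s.
\]
Since $\|q\|_1\le C/\ell$, we also have
\[
 f(0)\ge\Psi(\bar p)+\frac\beta4\|\bar p\|_2^2-C\big(\ell^{-1}+\|p-\bar p\|_2+s^2\big).
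\]
We conclude by letting $s\to0$ and then $\ell\to\infty$.
\end{proof}

The next bound holds in the presence of an arbitrary field. It relies on the standard second moment computation for spiked matrices; see \cite{PWBM}.

\begin{lemma}\label{l.plant}
Let $v\in\R^D$, and let $\epsilon$ be a uniform sign independent of the bounded vector $\eta$. Then $f_{\eta+\epsilon v}(0)\le f_\eta(0)+|v|^2/2$.
\end{lemma}

\begin{proof}
Realize $H_N$ as $\frac12\sum W_{ij}\sigma_i\cdot\sigma_j$, and write $f_{N,\eta}(0)=\E\mathcal F(W)$, where $\mathcal F$ includes the average over the $\eta_i$. The Gaussian Poincar\'e inequality gives $\operatorname{Var}\mathcal F(W)\le C/N$.

Let $\theta\in(0,1)$, and let $x,x'$ be independent and uniform on $\{-1,1\}^N$. The density of the law of $W+\theta xx^\intercal/N$ with respect to the law of $W$ has second moment
\[
 \E\exp\Big(\frac{\theta^2(x\cdot x')^2}{2N}\Big)\le(1-\theta^2)^{-1/2}.
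\]
By the Cauchy--Schwarz inequality, $\E\mathcal F(W+\theta xx^\intercal/N)-\E\mathcal F(W)\to0$. The spike adds to $H_N$ the term
\[
 \frac\theta{2N}\Big|\sum_ix_i\sigma_i\Big|^2\ge\sum_ix_iv\cdot\sigma_i-\frac{N|v|^2}{2\theta}.
\]
Hence $f_\eta(0)\ge f_{\eta+\epsilon v}(0)-|v|^2/(2\theta)$, and we let $\theta\uparrow1$.
\end{proof}

\begin{proposition}\label{p.sandwich}
In case \eqref{e.S}, there is $C<\infty$ such that, for every $h\in\R^d$,
\[
 F_\beta\big(\sqrt D\,|h|\big)-\frac{D-1}2|h|^2-C|h|^4\le\Lambda(h)\le F_\beta(|h|).
\]
\end{proposition}

\begin{proof}
On multiples of $\Id$, the functional in \eqref{e.parisiS} with $q=0$ is the same as for isotropic couplings. Lemma~\ref{l.isotropy} thus gives $f_0(0)=D\inf_\mu\sP(\mu,0)$. For $\eta=\chi_1h$, restricting the infimum to these paths gives the upper bound.

For the lower bound, the matrix $\E\eta\eta^\intercal$ has trace $D|h|^2$. We can therefore write
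\[
 D|h|^2\Id-\E\eta\eta^\intercal=\sum_{n=1}^Dv_nv_n^\intercal,\qquad\sum_{n=1}^D|v_n|^2=D(D-1)|h|^2.
\]
Put $\eta'=\eta+\sum_n\epsilon_nv_n$, with independent uniform signs $\epsilon_n$. Applying Lemma~\ref{l.plant} $D$ times gives
\[
 f_\eta(0)\ge f_{\eta'}(0)-\tfrac12D(D-1)|h|^2.
\]
Let $\eta''$ be $\sqrt D\,|h|\,\omega$ times an independent uniform unit vector. By Lemma~\ref{l.isotropy}, $f_{\eta''}(0)-f_0(0)=DF_\beta(\sqrt D\,|h|)$.

Both $\eta'$ and $\eta''$ are bounded by $C|h|$ and have second moment matrix $D|h|^2\Id$. For deterministic $y\in\R^D$, the function $y\mapsto\Psi_y(p)$ is even. Its fourth derivatives are $\beta^3$ times averaged cumulants of the bounded vector $\tau$, so they are bounded uniformly in $p$. Taylor's formula gives $|\Psi_{\eta'}(p)-\Psi_{\eta''}(p)|\le C|h|^4$ for all $p$. Hence $|f_{\eta'}(0)-f_{\eta''}(0)|\le C|h|^4$, which completes the proof.
\end{proof}

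\section{Proofs of main results}\label{s.proofs}

We first define the zero-temperature analogue of $F_\beta$. Suppose that the couplings are isotropic and that $P_1$ is uniform on the sphere. Set
\[
 E_N(h)=\max_{\sigma\in(\supp P_1)^N}\Big\{\frac{H_N(\sigma)}{DN}+h\cdot m_N\Big\},\qquad h\in\R^d.
\]
We use the realizations of Section~\ref{ss.concrete}, for which $\E\|W\|_{\mathrm{op}}$ is bounded. Let $\beta\ge2$. Moving every spin by at most $1/\beta$ changes the expression in braces by at most $C(\|W\|_{\mathrm{op}}+|h|)/\beta$. The configurations so obtained from a maximizer have $P_1^{\otimes N}$-measure at least $(c\beta^{-D})^N$. Therefore
\[
 \Big|\E E_N(h)-\frac1{\beta DN}\E\log\int e^{\beta H_N+\beta DNh\cdot m_N}\d P_1^{\otimes N}\Big|\le\frac{C(|h|+\log\beta)}\beta.
\]
By \eqref{e.Lambda=F}, it follows that $F_\infty=\lim_{\beta\to\infty}F_\beta$ exists and that $\E E_N(h)-\E E_N(0)\to F_\infty(|h|)$. The functions $E_N$ are uniformly Lipschitz. Gaussian concentration in $W$, the bounded differences inequality in $(\chi_i)$ and the Borel--Cantelli lemma then show that, almost surely,
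\begin{equation}\label{e.ground}
 E_N(h)-E_N(0)\to F_\infty(|h|)\qquad\text{locally uniformly in }h.
\end{equation}

\begin{lemma}\label{l.F}
Let $\beta\in(0,\infty)$, or let $\beta=\infty$ and $P_1$ be uniform on the sphere. The function $F_\beta$ is $C^1$ on $(0,\infty)$, and $F_\beta'(h)/h$ decreases strictly from $\min(1,\beta)$ to $0$. If $\beta>1$, there is $A_\beta\in(0,\infty)$, depending only on $\beta$ and $P_1$, such that
\begin{equation}\label{e.73}
 F_\beta'(h)=h-(A_\beta+o(1))\,h^{7/3}\qquad\text{as }h\downarrow0.
\end{equation}
For the sphere, $A_\beta\to A_\infty$ as $\beta\to\infty$.
\end{lemma}

\begin{proof}
Fix $h_0>0$, and take an admissible sequence with $\beta_j\to\beta$ and $h_j=h_0$. Use $\mu_j$ as a test measure at other values of $h$, and pass to the limit with Lemma~\ref{l.compact}. We obtain a regular solution such that
\[
 F_\beta(h)-F_\beta(h_0)\le\frac1D\E\big[\Phi(0,h\omega e_1)-\Phi(0,h_0\omega e_1)\big]\qquad\text{for all }h\ge0.
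\]
The right side is smooth, and it is strictly concave in $h^2$ because $k>0$. Since $h_0$ is arbitrary, the convex function $F_\beta$ is $C^1$ on $(0,\infty)$ and strictly concave in $h^2$. Thus $F_\beta'(h)/h$ is strictly decreasing. It tends to $0$ at infinity because $F_\beta$ is Lipschitz.

Suppose that $\beta\le1$, and consider $\mu=\delta_0$ with $h=0$. By Proposition~\ref{p.convex}, $\Gamma(t)/t$ is convex on $(0,\infty)$. It tends to $\beta^2$ at $0$ and to $0$ at infinity, so $\Gamma(t)\le t$. By Lemma~\ref{l.opt}, $\delta_0$ minimizes $\sP(\cdot,0)$. Lemma~\ref{l.unique} and \eqref{e.F'} then give $F_\beta'(h)/h\to\beta$ as $h\downarrow0$.

Suppose that $1<\beta<\infty$. Let $K_\beta$ be the constant \eqref{e.K} of the unique minimizer of $\sP(\cdot,0)$, and set
\begin{equation}\label{e.A}
 A_\beta=\tfrac14(9K_\beta)^{1/3}.
\end{equation}
Lemma~\ref{l.unique} and Proposition~\ref{p.expand} give \eqref{e.73}.

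Finally, let $P_1$ be uniform on the sphere, and put $e_\beta(h)=(h-F_\beta'(h))/h^{7/3}$. Take any sequences $\beta_j\to\infty$ and $h_j\downarrow0$. Along a subsequence, minimizers at $(\beta_j,h_j)$ and at $(\beta_j,0)$ converge to two regular solutions. These have the same $\gamma$ by Lemma~\ref{l.unique}, and so the same $K=2\gamma'(0)$ by Proposition~\ref{p.expand}. Along this subsequence, both $e_{\beta_j}(h_j)$ and $A_{\beta_j}$ tend to $(9K)^{1/3}/4\in(0,\infty)$.

It follows that, for every $\delta>0$, there are $\beta_0<\infty$ and $h_0>0$ such that
\[
 |e_\beta(h)-A_\beta|\le\delta\qquad\text{for }\beta_0\le\beta<\infty\text{ and }0<h\le h_0.
\]
By convexity and differentiability, $F_\beta'(h)\to F_\infty'(h)$ as $\beta\to\infty$. Hence every limit point $A_\infty$ of $A_\beta$ satisfies $|e_\infty(h)-A_\infty|\le\delta$ for $0<h\le h_0$. This proves \eqref{e.73} for $\beta=\infty$, and shows that the limit point is unique.
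\end{proof}

We use the following observation for all three covariances. Let $\lambda>0$, and maximize $h\cdot m-|h|^2/(2\lambda)-\Lambda^*(m)$ over $(h,m)$ in the two possible orders. If $I_\lambda(m)=0$, then $(\lambda m,m)$ is a joint maximizer by \eqref{e.rate}. Therefore
\begin{equation}\label{e.dual}
 I_\lambda(m)=0\quad\Longrightarrow\quad\lambda m\text{ maximizes }h\mapsto\Lambda(h)-\frac{|h|^2}{2\lambda}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t.iso}]
By Lemma~\ref{l.F}, the function $F_\beta(h)-h^2/(2\lambda)$ has a unique maximizer $h_\lambda$ on $\R_+$. It is $0$ if $\lambda\le\max(1,1/\beta)$. Otherwise it is the positive solution of $F_\beta'(h)/h=1/\lambda$. It depends continuously on $\lambda$. Set $m_\beta(\lambda)=h_\lambda/\lambda$. For $\beta<\infty$, the zero set of $I_\lambda$ is nonempty, and it is invariant under the orthogonal group by \eqref{e.Lambda=F}. With \eqref{e.dual}, this proves (1).

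For $\beta\in(1,\infty]$, \eqref{e.73} gives $1-1/\lambda\sim A_\beta h_\lambda^{4/3}$ as $\lambda\downarrow1$. This is \eqref{e.exponent}. Integrating \eqref{e.73}, we also get
\[
 S(h):=\frac{h^2}2-F_\beta(h)\sim\frac{3A_\beta}{10}h^{10/3}\qquad\text{as }h\downarrow0.
\]
Let $\beta<\infty$. For small $m\ne0$, the supremum in $\Lambda^*(m)=\sup_{h\ge0}\{h|m|-F_\beta(h)\}$ is attained at a point $h_m$ with $F_\beta'(h_m)=|m|$, and $h_m\sim|m|$. Comparing with $h=|m|$ gives
\[
 S(|m|)\le\Lambda^*(m)-\frac{|m|^2}2\le S(h_m).
\]
Since $I_0=\beta D\Lambda^*$, this proves \eqref{e.I0} and completes (2).

For (3), recall that $\lambda|m|^2/2=\max_h\{h\cdot m-|h|^2/(2\lambda)\}$, with the maximum attained at $h=\lambda m$. So if $\sigma$ maximizes $H_N+\frac12\lambda DN|m_N|^2$, then $\lambda m_N(\sigma)$ maximizes $E_N(h)-|h|^2/(2\lambda)$. These points are bounded uniformly in $N$. By \eqref{e.ground}, all their limit points have norm $h_\lambda=\lambda m_\infty(\lambda)$.
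\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.scalar}]
Put $\hat S(h)=|h|^2/2-\Lambda(h)$. By Lemma~\ref{l.F}, $S(h)>0$ for $h>0$. Proposition~\ref{p.sandwich} says that
\[
 S(|h|)\le\hat S(h)\le S\big(\sqrt D\,|h|\big)+C|h|^4.
\]
Thus $\hat S>0$ away from the origin, and on any fixed ball
\begin{equation}\label{e.twosided}
 c|h|^{10/3}\le\hat S(h)\le C|h|^{10/3}.
\end{equation}
With $\delta=1-1/\lambda$, the function in \eqref{e.dual} is $\delta|h|^2/2-\hat S(h)$. If $\lambda\le1$, its only maximizer is $0$. If $\lambda>1$, it is positive for small $h\ne0$, so $0$ is not a maximizer. This proves the first assertion.

Let $1<\lambda\le2$, let $I_\lambda(m)=0$, and put $h=\lambda m$. This point lies in a fixed ball because $m_N$ is bounded. Testing a point whose norm is a small multiple of $\delta^{3/4}$ shows that the maximum is at least $c'\delta^{5/2}$. Hence
\[
 \frac\delta2|h|^2\ge c'\delta^{5/2}+c|h|^{10/3},
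\]
which bounds $|h|$ above and below by constant multiples of $\delta^{3/4}$.

Finally, $\Lambda$ is convex, $\Lambda(0)=0$, and $\Lambda(h)\ge|h|^2/4$ for small $h$. For small $m$, the supremum defining $\Lambda^*(m)$ can thus be restricted to $|h|\le4|m|$. This gives
\[
 \hat S(m)\le\Lambda^*(m)-\frac{|m|^2}2\le\sup_{|h|\le4|m|}\hat S(h),
\]
and \eqref{e.twosided} yields the bounds on $I_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.parisi}]
Uniqueness is part of Lemma~\ref{l.unique}. Apply Proposition~\ref{p.expand} to the constant sequence with $h_j=0$. The function $\beta\mu([0,t])$ is $C^1$ near $0$, vanishes at $0$, and has derivative $K_\beta/2>0$ there. This gives the density, with $K_\beta=2\beta\rho(0)$, and the formula for $A_\beta$ follows from \eqref{e.A}. For isotropic couplings, the last assertion was shown in the derivation of \eqref{e.Lambda=F}. For scalar couplings, it is Lemma~\ref{l.isotropy} with $\eta=0$.
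\end{proof}

\end{document}
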